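# Monotone Scale-Spaces: An Axiomatic Derivation of All Their PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a PDE-CNN solve evolution PDEs. Bellaard, Sakata, Smets and Duits select these PDEs through scale-space axioms, one of which is linearity over a semifield.

We replace this linearity by preservation of order and of grey-level shifts, and assume no regularity, locality or kernel. We prove that every such scale-space has a generator on smooth images and is the unique viscosity solution of the resulting evolution equation. For scale-spaces with the similarity symmetries, this removes the regularity axiom from the theorem of Alvarez, Guichard, Lions and Morel.

We then determine exactly which PDEs arise. They are parametrized by a monotone function of a symmetric matrix. One number computed from that function decides whether the PDE belongs to a local scale-space, only to scale-spaces with moving plateaus, or to no scale-space. We also classify all contrast-invariant scale-spaces, local or not.

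## 1 Introduction

PDE-based convolutional neural networks (PDE-CNNs) are built from solution operators of evolution PDEs [3, 17], so their designer must decide which PDEs to use. Bellaard, Sakata, Smets and Duits [3] approach this question axiomatically. They ask for a continuous semigroup that respects translations, rotoreflections and scalings and is linear over a semifield. Each semifield with a suitable Fourier transform then carries a one-parameter family of kernels. Their examples include

$$\partial_tu=\tfrac12\Delta u,\qquad \partial_tu=\tfrac12\Delta u+\tfrac\mu2|\nabla u|^2,\qquad \partial_tu=\pm\tfrac1\alpha|\nabla u|^\alpha .$$

Two questions remain. Does a scale-space always come from an evolution equation? This is explicitly left unproved in [3]. And which PDEs are lost by insisting on a semifield? As noted there, mean curvature flow is one of them.

The classical result on both questions is due to Alvarez, Guichard, Lions and Morel [1]. They derive a PDE from the comparison principle, locality, and a *regularity axiom*: for smooth $f,g$,

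$$\|\Phi_t(f+hg)-\Phi_tf-hg\|_\infty\le Cht.$$

This estimate already contains much of the differentiability that is to be derived, and it fails for total variation flow. We show that the symmetries of a scale-space make it unnecessary.

### 1.1 Contributions

We keep the semigroup, continuity and symmetry axioms of [3]. In place of semifield linearity we ask that the evolution preserves order and commutes with adding constants. We call the result a *monotone scale-space* (Definition 5).

Theorem 2 shows that every monotone scale-space is the unique viscosity solution of an evolution equation, read off from its initial speed on smooth images. It also characterizes the equations that occur.

Theorem 3 gives the complete list of PDEs. They have the form

$$\partial_tu=|\nabla u|^\alpha\,G\!\left(\frac{Q^\top\nabla^2u\,Q}{|\nabla u|^2}\right),\qquad Q\in O(d),\quad Qe_1=\frac{\nabla u}{|\nabla u|},\tag{1}$$

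with $G$ nondecreasing and possibly discontinuous. For an explicit number $\Lambda(G)\in[0,\infty]$, some monotone scale-space obeys (1) if and only if $\Lambda(G)<\infty$. A local one does if and only if $\Lambda(G)=0$, and it is then unique.

Theorem 4 shows that the contrast-invariant monotone scale-spaces are exactly the motions of level sets by monotone, covariant, possibly nonlocal velocities.

These results rest on a comparison principle that assumes no continuity of the equation (Theorem 1). Its new ingredient is to differentiate the gap between two solutions along the whole similarity group. This derivative either reveals a plateau or singles out one point of contact.

### 1.2 Short Outline

Section 2 gives background and related work. Section 3 develops the viscosity theory. Section 4 states the axioms, and Section 5 derives their consequences. Section 6 returns to PDE-CNNs, and Section 7 concludes.

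## 2 Background

### 2.1 Semifields & Monotonicity

In the logarithmic and tropical semifields of [3], the product $\otimes$ is ordinary addition, and the sum $\oplus$ determines the order of the grey values. An operator that is linear over one of them therefore commutes with adding constants and preserves order. Gaussian blurring has the same two properties. We retain only these properties.

### 2.2 Related Work

**Linear and Semifield Scale-Spaces.** The linear case leads to fractional diffusion [9, 16], and [3] extends its Fourier argument to semifields.

**Monotone Semigroups.** Biton [4] weakens the assumptions of [1] without discarding regularity. Barles and Souganidis [2] give a version for evolving sets, also under a regularity assumption. Blessing, Denk, Kupper and Nendel [5] determine monotone semigroups by their generators under convexity. These works assume less symmetry than we do. Our contribution is that, with the symmetries of [3], no such analytic hypothesis is needed and an exact converse holds.

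**Singular and Nonlocal Equations.** Radial test functions at vanishing gradient appear in [13, 15]. Chambolle, Morini and Ponsiglione [6] solve nonlocal curvature flows under continuity assumptions and ask how much continuity uniqueness requires. For flows with the similarity symmetries, Theorem 4 shows that none is required.

**Borrowed Techniques.** We use sup-convolutions, Jensen's lemma and Alexandrov's theorem [8, 14], and Ishii's form of Perron's method [12]. Testing with plateaus and flattening through an extra translation parameter follow Giga, Giga and Požár [10]; that device goes back to Chen, Giga and Goto [7]. Handling discontinuous equations by one-sided quadratic perturbations is in the spirit of Harvey and Lawson [11].

## 3 Viscosity Theory

Throughout, $d\ge2$ and $\alpha>0$ are fixed.

### 3.1 Laws & Solutions

**Definition 1 (Images and Similarities).** The space $\mathcal H$ consists of the continuous $f:\mathbb R^d\to\mathbb R$ with a finite limit $f(\infty)$, under the supremum norm. Its subspace $\mathcal D$ consists of the smooth functions that are constant outside a compact set. A *similarity* is a map $gx=sQx+z$ with $s>0$ and $Q\in O(d)$. We write $|g|=s$.

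Fix $\rho\in\mathcal D$ with $\rho(y)=|y|^2$ near $0$ and $\rho>0$ on $\mathbb R^d\setminus\{0\}$, and put $\rho_x=\rho(\cdot-x)$.

Linear similarities act transitively on nonzero vectors. Hence, for $p,p'$ near a fixed nonzero vector, there is a linear similarity $L$ with

$$L^\top p'=p,\qquad \|L-I\|\le C|p-p'|.\tag{2}$$

**Definition 2 (Law).** A pair $(\varphi,x)\in\mathcal D\times\mathbb R^d$ is a *slope* if $\nabla\varphi(x)\neq0$, and a *plateau* if $\varphi$ is constant near $x$. A *law* assigns a value $F(\varphi,x)\in[-\infty,\infty]$ to every slope and plateau, subject to:

- **Monotonicity:** $F(\varphi,x)\le F(\psi,x)$ if $\varphi-\psi$ has a global maximum at $x$.
- **Covariance:** $F(\varphi\circ g,x)=|g|^\alpha F(\varphi,gx)$ for every similarity $g$.

The *envelopes* of $F$ equal $F$ on plateaus, and on slopes they are

$$F^*(\varphi,x)=\inf_{\varepsilon>0}F(\varphi+\varepsilon\rho_x,x),\qquad F_*(\varphi,x)=\sup_{\varepsilon>0}F(\varphi-\varepsilon\rho_x,x).$$

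The envelopes are laws, since $\rho_{gx}\circ g$ lies between two positive multiples of $\rho_x$. The three laws $F_*\le F\le F^*$ have the same envelopes.

**Lemma 1 (Covariance implies Semicontinuity).** *Let $(\varphi,x)$ be a slope and $\varepsilon>0$. For $y$ near $x$ there are numbers $c_y>0$, tending to $1$ as $y\to x$, with*

$$c_yF(\varphi-\varepsilon\rho_x,x)\le F_*(\varphi,y)\le F^*(\varphi,y)\le c_yF(\varphi+\varepsilon\rho_x,x).$$

*In particular, $F^*(\varphi,\cdot)$ is upper and $F_*(\varphi,\cdot)$ is lower semicontinuous at $x$.*

*Proof.* By (2) there are similarities $g_y\to\mathrm{id}$ with $g_yx=y$ and $\nabla(\varphi\circ g_y)(x)=\nabla\varphi(x)$. The function $\varphi\circ g_y-\varphi-\varphi(y)+\varphi(x)$ vanishes to first order at $x$ and tends to zero in $C^2(\mathbb R^d)$. Its absolute value is therefore eventually at most $\varepsilon\rho_x/2$. Monotonicity and covariance give the claim with $c_y=|g_y|^{-\alpha}$. ∎

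**Definition 3 (Solution).** Let $\varphi\in\mathcal D$ and let $\gamma$ be a $C^1$ function of time. We say that $(\varphi,\gamma)$ *touches $u$ from above* at $(t_0,x_0)$, where $t_0>0$, if $u(t,x)\le\varphi(x)+\gamma(t)$ for all $x$ and all $t$ near $t_0$, with equality at $(t_0,x_0)$.

A *subsolution* of the law $F$ for $f\in\mathcal H$ is a bounded upper semicontinuous function $u$ on $[0,\infty)\times\mathbb R^d$ such that:

- $u(0,\cdot)\le f$, and $\limsup_{|x|\to\infty}\sup_{t\le T}u(t,x)\le f(\infty)$ for every $T$;
- $\gamma'(t_0)\le F^*(\varphi,x_0)$ whenever $(\varphi,\gamma)$ touches $u$ from above at $(t_0,x_0)$ and $(\varphi,x_0)$ is a slope or a plateau.

*Supersolutions* are defined symmetrically, using $F_*$. A *solution* is both, and is thus a continuous curve in $\mathcal H$ starting at $f$.

If $u$ is a subsolution for $f$, then $u(|g|^\alpha t,gx)+c$ is one for $f\circ g+c$. Also, $-u$ is a supersolution for $-f$ of the *dual law* $F^\flat(\varphi,x)=-F(-\varphi,x)$. Of two dual statements we prove only one.

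**Lemma 2 (Stability on Slopes).** *Let $(\varphi,\gamma)$ touch $u$ from above at $(t_0,x_0)$, with $(\varphi,x_0)$ a slope. Let $u_n$ be subsolutions with $u_n\le u+o(1)$ uniformly for $t$ near $t_0$, and with $u_n(t_n,x_n)\to u(t_0,x_0)$ for some $(t_n,x_n)\to(t_0,x_0)$. Then $\gamma'(t_0)\le F^*(\varphi,x_0)$.*

*Proof.* For $t$ near $t_0$, the function $u_n-\varphi-\varepsilon\rho_{x_0}-\gamma-(t-t_0)^2$ attains its maximum at points tending to $(t_0,x_0)$. Lemma 1 gives $\gamma'(t_0)\le F^*(\varphi+\varepsilon\rho_{x_0},x_0)$. Let $\varepsilon\to0$. ∎

We will twice use an elementary fact. Let $m$ be continuous on $[0,\tau]$, and suppose every $C^1$ function touching $m$ from below at an interior point has derivative at least $M$ there. Then

$$M<\infty\quad\text{and}\quad m(t)\ge m(0)+Mt\quad(0<t\le\tau).\tag{3}$$

Otherwise $m(t)-M't+\delta/(\tau-t)$ would have an interior minimum for some real $M'<M$ and small $\delta>0$.

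**Lemma 3 (Initial Speed).** *Let $(\varphi,x)$ be a slope. Let $u$ be a continuous curve in $\mathcal H$ that starts at $\varphi$ and satisfies the supersolution inequality on slopes. Then*

$$\liminf_{t\downarrow0}\frac{u(t,x)-\varphi(x)}t\ge F_*(\varphi,x).$$

*Moreover, for $\varepsilon>0$ the function $F_*(\varphi-\varepsilon\rho_x,\cdot)$ is not identically $+\infty$ near $x$.*

*Proof.* Put $\psi=\varphi-\varepsilon\rho_x$, and let $B$ be a small closed ball around $x$ on which $\nabla\psi\ne0$. For small $t$, the minimum $m(t)$ of $u(t,\cdot)-\psi$ is attained in $B$, and $m(0)=0$. If $\gamma$ touches $m$ from below, then $(\psi,\gamma)$ touches $u$ from below.

So (3) applies with $M=\inf_BF_*(\psi,\cdot)$. It gives $M<\infty$ and $u(t,x)-\varphi(x)\ge m(t)\ge Mt$. Shrink $B$ using Lemma 1, and then let $\varepsilon\to0$. ∎

### 3.2 Comparison

We need three standard facts on semiconvex functions [8, Appendix], [14].

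- If a sum of semiconvex functions has an interior maximum, each summand is differentiable there. The gradient of a semiconvex function is continuous on the set where it exists.
- *Alexandrov's theorem.* A semiconvex function has a second-order Taylor expansion at almost every point.
- *Jensen's lemma.* Let $w$ be Lipschitz and semiconvex on a compact convex body, with its maximum not attained on the boundary. For every $\sigma>0$, the interior points at which $w(y)+\ell\cdot y$ attains its maximum over the body, for some $|\ell|\le\sigma$, form a set of positive measure.

**Theorem 1 (Comparison Principle).** *Let $F$ be any law. If $u$ is a subsolution and $v$ a supersolution for the same $f\in\mathcal H$, then $u\le v$.*

*Proof.* **Step 1: Preparation.** Suppose $u>v$ at $(t_1,x_1)$, so that $t_1>0$, and put $T=t_1+1$. Subtract $f(\infty)$ from both functions. Then lower $u$ and raise $v$ by a small constant. We still have $u>v$ at $(t_1,x_1)$, we have $u(0,\cdot)<v(0,\cdot)$, and for some $\eta>0$ and $R\ge4$,

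$$u\le-\eta,\qquad v\ge\eta\tag{4}$$

when $t\le T+1$ and $|x|\ge R/2$. The small modifications below keep (4) valid for $t\le T$ and $|x|\ge R$.

By semicontinuity there is $0<\tau<\min(t_1,1)/3$ such that $u(t,x)<v(s,y)$ whenever $t,s\le3\tau$ and $|x-y|\le2\tau$. Let $N=\sup|u|+\sup|v|$. Choose a smooth $\chi>0$ on $[0,T]$ with $\chi'\ge\delta>0$, $2\chi(t_1)<(u-v)(t_1,x_1)$ and $\chi(T)>N$. Set

$$P(t,s)=N(t-s)^2/\tau^2+\chi(t)+\chi(s),\qquad\text{so that}\qquad \partial_tP+\partial_sP\ge2\delta.\tag{5}$$

Replace $u$ by its sup-convolution and $v$ by its inf-convolution in $(t,x)$, with a quadratic penalty so large that the extrema are attained within distance less than $\tau$. Now $u$ and $-v$ are Lipschitz and semiconvex. They satisfy the viscosity inequalities for $t>\tau$, because a translate of any touching pair touches the original function.

With $J=[\tau,T]$, define for a similarity $gx=Lx+z$

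$$U_g(t,s,x)=u(t,gx)-v(s,x)-P(t,s),\qquad m(g)=\max_{J^2\times\mathbb R^d}U_g.$$

For $g$ near the identity, $m(g)>0$, while $U_g<0$ if $t\in\partial J$, $s\in\partial J$ or $|x|\ge R$. In particular, $m$ is Lipschitz near the identity.

**Step 2: The flat case.** Suppose that, for some $r>0$, $m$ takes one value $m_0$ on all translations with $|z|\le4r$. Let $(t_0,s_0,x_0)$ maximize $U_{\rm id}$, and put

$$\bar u=u-P(t,s_0)-m_0,\qquad \bar v=v+P(t_0,s)-P(t_0,s_0),$$

with $a=\bar u(t_0,\cdot)$ and $b=\bar v(s_0,\cdot)$. Let $a_j(x)$ be the maximum of $a$, and $b_j(x)$ the minimum of $b$, over the closed ball of radius $jr$ around $x$. The assumption gives, for all $t,s\in J$,

$$\bar u(t,\cdot)\le b_4,\qquad a_4\le\bar v(s,\cdot),\qquad a_i\le b_j\ \ (i+j\le4),\qquad a(x_0)=b(x_0).$$

Mollify $(a_2+b_2)/2$ at radius $r$. The resulting smooth function $\varphi$ satisfies

$$a_1\le\tfrac12(a_1+b_3)\le\varphi\le\tfrac12(a_3+b_1)\le b_1.$$

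Within distance $r$ of $x_0$ we have $a(x_0)\le a_1\le\varphi\le b_1\le b(x_0)$, so $\varphi$ is constant there.

We claim that $\bar u\le\varphi$ in a neighbourhood of every point $(t_0,y)$. If $a(y)<\varphi(y)$, this follows from continuity. If $a(y)=\varphi(y)$, the last display forces $b_3(y)=a(y)$. Then for $|x-y|\le r$,

$$\bar u(t,x)\le b_4(x)\le b_3(y)=a(y)\le a_1(x)\le\varphi(x).$$

Symmetrically, $\varphi\le\bar v$ near every point $(s_0,y)$. By compactness, $\bar u\le\varphi\le\bar v$ on $|x|\le R+1$ for $t$ near $t_0$ and $s$ near $s_0$.

For such times, (4) gives $\bar u\le0\le\bar v$ on $|x|\ge R$. We can therefore cut $\varphi$ off to zero between the radii $R$ and $R+1$, and the inequalities hold everywhere. The same plateau $(\varphi,x_0)$ now tests both $u$ and $v$. This gives $\partial_tP\le F(\varphi,x_0)\le-\partial_sP$ at $(t_0,s_0)$, contradicting (5).

**Step 3: A single point of contact.** Suppose the assumption of Step 2 fails for every $r$. A Lipschitz function of $(L,z)$ whose $z$-gradient vanishes almost everywhere does not depend on $z$. By Rademacher's theorem there are thus similarities $g$, arbitrarily near the identity, at which $m$ is differentiable with $\nabla_zm\ne0$.

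Choose one such that $\lambda=|g|^\alpha$ satisfies $|\lambda-1|\operatorname{Lip}(u)<\delta$, and replace $u(t,x)$ by $u(t,gx)$. Now $m$ is differentiable at the identity with $p:=\nabla_zm\neq0$. By covariance, the subsolution inequality has become $\lambda\gamma'\le F^*$.

Let $(t,s,x)$ be any maximizer of $U=U_{\rm id}$. Then $u$ is differentiable at $(t,x)$. The function $g\mapsto U_g(t,s,x)$ lies below $m$ and agrees with it at the identity, so the two have the same derivative there.

Translations give $\nabla u(t,x)=p$. The similarities $\exp(\varepsilon B)$, with $B\in\mathbb RI+\mathfrak{so}(d)$, show that $B^\top p\cdot x$ is the same for all maximizers. Since $p\ne0$, the vectors $B^\top p$ fill $\mathbb R^d$. Hence all maximizers have the same position $x_0$.

**Step 4: Making the contact nondegenerate.** For small $\varepsilon>0$, apply Jensen's lemma with $\sigma=\varepsilon^2$ to the function $U+\varepsilon|x-x_0|^2$ on $J^2\times\{|x|\le R\}$. Note that the added term is convex. By Alexandrov's theorem we can choose a tilted maximizer $(t,s,\hat x)$ such that $u$ has a second-order expansion at $(t,\hat x)$ and $v$ has one at $(s,\hat x)$.

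As $\varepsilon\to0$, these points accumulate only at maximizers of $U$. By Step 3, $\hat x\to x_0$ and $\nabla u(t,\hat x)\to p$.

Write $a=u(t,\cdot)$, $b=v(s,\cdot)$ and $D=a(\hat x)-b(\hat x)>0$. Maximality means that, for $|x|\le R$,

$$a(x)-b(x)\le D+q\cdot(x-\hat x)-\varepsilon|x-\hat x|^2,\tag{6}$$

where

$$q=\nabla a(\hat x)-\nabla b(\hat x)=-2\varepsilon(\hat x-x_0)+O(\varepsilon^2)=o(\varepsilon).$$

Since $b$ is semiconcave, (6) bounds $a$ above by its tangent plane at $\hat x$ plus $C|x-\hat x|^2$. Here and below, $C$ is independent of $\varepsilon$. A convex function of size $O(r^2)$ on a ball of radius $2r$ is $O(r)$-Lipschitz on the concentric ball of radius $r$. As $a$ is semiconvex and globally Lipschitz, it follows that

$$|\nabla a(x)-\nabla a(\hat x)|\le C|x-\hat x|\quad\text{for almost every }x.$$

By (2), choose a linear similarity $L$ with $L^\top\nabla a(\hat x)=\nabla b(\hat x)$ and $\|L-I\|\le C|q|$. Put $hx=\hat x+L(x-\hat x)$. The gradient bound yields

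$$a(hx)-a(x)\le-q\cdot(x-\hat x)+C|q|\,|x-\hat x|^2.$$

Add this to (6). Because $q=o(\varepsilon)$, for small $\varepsilon$ we obtain

$$a(hx)\le b(x)+D-\tfrac\varepsilon2|x-\hat x|^2\qquad(|x|\le R).\tag{7}$$

**Step 5: A common test function.** By (4) and (7) there are $\varphi\in\mathcal D$ and $c>0$ with

$$a\circ h+2c\rho_{\hat x}\le\varphi\le b+D-2c\rho_{\hat x}.$$

Indeed, near $\hat x$ take the mean of the second-order Taylor polynomials of $a\circ h$ and $b+D$. Near infinity take $0$, and elsewhere take a smooth approximation of the mean of the two functions. A partition of unity joins these choices. Since $\nabla\varphi(\hat x)=\nabla b(\hat x)\ne0$, the pair $(\varphi,\hat x)$ is a slope.

Let $u_t=\partial_tu(t,\hat x)$ and $v_s=\partial_sv(s,\hat x)$. Together with $\gamma(t')=u_t(t'-t)+K(t'-t)^2$ for large $K$, the function $\varphi-c\rho_{\hat x}$ touches $u(\cdot,h\,\cdot)$ from above. Near $\hat x$ this follows from the Taylor expansion, whose mixed term is absorbed by $c\rho_{\hat x}$ and $K(t'-t)^2$. Away from $\hat x$ it follows from the positive gap and Lipschitz continuity in time.

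Likewise, $\varphi+c\rho_{\hat x}$ touches $v$ from below with time derivative $v_s$. Hence

$$\lambda|h|^\alpha u_t\le F^*(\varphi-c\rho_{\hat x},\hat x)\le F(\varphi,\hat x)\le F_*(\varphi+c\rho_{\hat x},\hat x)\le v_s.$$

Since $|h|\to1$, this gives $u_t-v_s\le\delta+o(1)$. But maximality in $(t,s)$ and (5) give $u_t-v_s\ge2\delta-O(\varepsilon^2)$, a contradiction. ∎

### 3.3 Existence

Existence requires a condition only on plateaus.

**Definition 4 (Barriers).** An *upper barrier* for a plateau $(\varphi,x)$ is a supersolution $v$ for $\varphi$ that is a continuous curve in $\mathcal H$ and satisfies $v(0,x)=\varphi(x)$. Its *speed* is $\liminf_{t\downarrow0}(v(t,x)-\varphi(x))/t$.

A law $F$ *has barriers* if every plateau has upper barriers, the infimum of their speeds is at most $F(\varphi,x)$, and the same holds for $F^\flat$. The negatives of upper barriers of $F^\flat$ are called *lower barriers*.

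**Proposition 1 (Existence).** *If $F$ has barriers, there is a solution for every $f\in\mathcal H$.*

*Proof.* Let $\mathcal S$ be the family of subsolutions for $f$. Let $U=\sup\mathcal S$, with upper and lower semicontinuous envelopes $\overline U$ and $\underline U$.

*Initial time.* For any $x$ and $\varepsilon>0$ there are plateaus $(\varphi_\pm,x)$ with $\varphi_-\le f\le\varphi_+$ and $\varphi_+(x)-\varphi_-(x)\le\varepsilon$. A lower barrier for $\varphi_-$ lies in $\mathcal S$, and an upper barrier for $\varphi_+$ bounds $U$ by Theorem 1. So $U$ is bounded and $\overline U=\underline U=f$ at $t=0$.

*Infinity.* Take $0\le\varphi\in\mathcal D$ that vanishes near $0$ and exceeds $\sup f-\inf f$ outside the unit ball. Let $v$ be an upper barrier for $(\varphi,0)$. For fixed $\varepsilon,\lambda>0$ and large $|x|$, the function $f(\infty)+\varepsilon+v(\lambda^\alpha t,\lambda(\cdot-x))$ is a supersolution for $f$. Thus $U(t,x)\le f(\infty)+\varepsilon+v(\lambda^\alpha t,0)$. Taking $\lambda$ small and using the dual bound shows that $U(t,x)\to f(\infty)$ as $|x|\to\infty$, locally uniformly in $t$.

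*$\overline U$ is a subsolution.* On slopes this is Lemma 2. Let $(\varphi,\gamma)$ touch $\overline U$ from above at $(t_0,x_0)$, where $(\varphi,x_0)$ is a plateau with upper barrier $v$. For small $h>0$, each member of $\mathcal S$, restarted at time $t_0-h$, is a subsolution for $\varphi+\gamma(t_0-h)$. Theorem 1 and the continuity of $v$ give

$$\varphi(x_0)+\gamma(t_0)=\overline U(t_0,x_0)\le v(h,x_0)+\gamma(t_0-h).$$

So $\gamma'(t_0)$ is at most the speed of $v$, and hence at most $F(\varphi,x_0)$. It follows that $U=\overline U\in\mathcal S$.

*$\underline U$ is a supersolution.* Let $(\varphi,\gamma)$ touch $\underline U$ from below at $(t_0,x_0)$.

Suppose first that $(\varphi,x_0)$ is a plateau, with lower barrier $w$. For small $h,\eta>0$ and $t\ge t_0-h$, put

$$W(t,\cdot)=w(t-t_0+h,\cdot)+\gamma(t_0-h)-\eta.$$

Then $W\le U$ for $t$ near $t_0-h$, and $W(t,\infty)\le f(\infty)$. Replacing $U$ by $\max(U,W)$ after time $t_0-h$ therefore gives a member of $\mathcal S$. Hence $W\le U$, and by continuity $W\le\underline U$. Letting $\eta\to0$, we get $w(h,x_0)-\varphi(x_0)\le\gamma(t_0)-\gamma(t_0-h)$. The barrier condition for $F^\flat$ now gives $\gamma'(t_0)\ge F(\varphi,x_0)$.

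Suppose next that $(\varphi,x_0)$ is a slope and $\gamma'(t_0)<F_*(\varphi,x_0)$. Put $\psi=\varphi-\varepsilon\rho_{x_0}$ and $W=\psi+\gamma-(t-t_0)^2+\eta$, for $t$ near $t_0$. For small $\varepsilon$, Lemma 1 gives a neighbourhood of $(t_0,x_0)$ on which $\nabla\psi\ne0$ and $\partial_tW<F_*(\psi,\cdot)$. For small $\eta>0$, the set $\{W>U\}$ lies compactly inside it. By monotonicity of $F$, replacing $U$ by $W$ on that set gives a member of $\mathcal S$. This is impossible, as $W(t_0,x_0)>\underline U(t_0,x_0)$.

Theorem 1 finally gives $U\le\underline U$, so $U$ is a solution. ∎

**Lemma 4 (Radial Barriers).** *Let $F$ be a law that vanishes on plateaus, and let $\varepsilon>0$. Suppose we are given:*

- *a convex $C^1$ function $\omega\ge0$ on $[0,\infty)$ that vanishes exactly on $[0,1]$ and satisfies $\omega(r)\ge r-2$;*
- *a function $\sigma\ge0$ on $(1,\infty)$, bounded on bounded sets and at most $\varepsilon$ near $1$, such that $F(\varphi,y)\le\sigma(|y|)$ whenever $|y|>1$ and $\varphi-\omega(|\cdot|)$ has a global maximum at $y$.*

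*Let $f\in\mathcal H$, $x\in\mathbb R^d$, $r>0$, $H=1+\sup f-\inf f$ and $\lambda=(H+2)/r$. Then there is a supersolution $v$ for $f$, continuous in $\mathcal H$, with*

$$v(0,x)=\max_{|y-x|\le r}f(y),\qquad v(t,x)\le v(0,x)+(2\lambda)^\alpha\varepsilon t+K\lambda^{2\alpha}t^2,\tag{8}$$

*where $K$ depends only on $\alpha,\omega,\sigma,\varepsilon,H$.*

*If such $\omega,\sigma$ exist for every $\varepsilon$, both for $F$ and for $F^\flat$, then $F$ has barriers. In that case the solution for $\varphi$ satisfies $u(t,x)=\varphi(x)+o(t)$ at every plateau $(\varphi,x)$.*

*Proof.* Write $\beta=\omega(|\cdot|)$. Let $M>0$ bound $\sigma(|y|)$ on $\{0<\beta\le H\}$. Choose $\eta>0$ with $\sigma(|y|)\le\varepsilon$ on $\{0<\beta\le4\eta\}$. Put $K=2^\alpha M^2/\eta$ and

$$w(t,y)=\min\big\{\beta(2y)+2^\alpha\varepsilon t+Kt^2,\ \ \beta(y)+\eta+Mt,\ \ H\big\}.$$

A pair touching $w$ from below also touches a term that attains the minimum. We check the supersolution inequality for each term.

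If the term has zero gradient, the pair is a plateau. Then $F=0$, while the time derivative is nonnegative. For the second term with nonzero gradient, $F\le M$.

For the first term with nonzero gradient, covariance gives $F\le2^\alpha\sigma(2|y|)\le2^\alpha M$. This is at most $2Kt$ when $t\ge\eta/M$. When $t\le\eta/M$, convexity gives

$$\beta(2y)\le\beta(y)+2\eta\le\tfrac12\beta(2y)+2\eta,$$

so $\beta(2y)\le4\eta$ and $F\le2^\alpha\varepsilon$.

Finally, $w(0,0)=0$ and $w(0,y)\ge\min\{(|y|-2)_+,H\}$. So $v=\max_{|y-x|\le r}f(y)+w(\lambda^\alpha t,\lambda(\cdot-x))$ has the required properties. As $\lambda$ does not depend on $\varepsilon$, the last assertions follow from (8), Proposition 1 and Theorem 1. ∎

## 4 Monotone Scale-Spaces

### 4.1 Axioms

**Definition 5 (Monotone Scale-Space).** A family of maps $\Phi_t:\mathcal H\to\mathcal H$, $t\ge0$, is a *monotone scale-space* with scaling power $\alpha$ if it satisfies:

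1. **Order and Grey-Level Shifts:** $f_1\le f_2$ implies $\Phi_tf_1\le\Phi_tf_2$, and $\Phi_t(f+c)=\Phi_tf+c$ for $c\in\mathbb R$.
2. **One-Parameter Semigroup:** $\Phi_0=\mathrm{id}$ and $\Phi_t\circ\Phi_s=\Phi_{t+s}$.
3. **Strong Continuity:** $\|\Phi_tf-f\|_\infty\to0$ as $t\downarrow0$.
4. **Similarity Equivariance:** $\Phi_t(f\circ g)=(\Phi_{|g|^\alpha t}f)\circ g$ for every similarity $g$.

Axiom 4 combines the three equivariance axioms of [3]. By Axiom 1, each $\Phi_t$ is nonexpansive. The *dual* $f\mapsto-\Phi_t(-f)$ is again a monotone scale-space.

We do not assume differentiability in time, so we work with the lower and upper initial speeds

$$\Psi^-(\varphi,x)=\liminf_{t\downarrow0}\frac{\Phi_t\varphi(x)-\varphi(x)}t,\qquad \Psi^+(\varphi,x)=\limsup_{t\downarrow0}\frac{\Phi_t\varphi(x)-\varphi(x)}t.$$

**Definition 6 (Generator).** A law $F$ *generates* $\Phi$ if $F_*\le\Psi^+$ and $\Psi^-\le F^*$ on all slopes and plateaus.

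The following two properties are not axioms. They single out the classes that we describe explicitly.

**Definition 7 (Locality).** We call $\Phi$ *local on slopes* if $\Phi_t\varphi(x)\le\Phi_t\psi(x)+o(t)$ whenever $(\varphi,x)$ is a slope, $\psi\in\mathcal D$, $\psi(x)=\varphi(x)$, and $\psi\ge\varphi+c|\cdot-x|^2$ near $x$ for some $c>0$. We call $\Phi$ *local* if, in addition, $\Psi^\pm=0$ on plateaus.

Both conditions follow from the locality axiom of [1], by which $\Phi_t\varphi(x)-\Phi_t\psi(x)=o(t)$ if $\varphi=\psi$ near $x$.

**Definition 8 (Contrast Invariance).** We call $\Phi$ *contrast invariant* if $\Phi_t(\theta\circ f)=\theta\circ\Phi_tf$ for every increasing diffeomorphism $\theta$ of $\mathbb R$.

By nonexpansiveness, this identity extends to all continuous nondecreasing $\theta$.

### 4.2 Examples

**Definition 9 (Profile).** A *profile* is a real function $G$ on symmetric $d\times d$ matrices that is nondecreasing in the semidefinite order and invariant under conjugation by orthogonal matrices fixing $e_1$.

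The law $F_G$ is the right-hand side of (1) on slopes and zero on plateaus. We call the argument of $G$ in (1) the *normalized Hessian*. A monotone scale-space *obeys* (1) if $(F_G)_*\le\Psi^-\le\Psi^+\le F_G^*$ on slopes.

The envelopes of $F_G$ belong to the profiles $G^*(A)=\inf_{\varepsilon>0}G(A+\varepsilon I)$ and $G_*(A)=\sup_{\varepsilon>0}G(A-\varepsilon I)$. The dual law has profile $-G(-A)$. Some familiar equations have the following profiles.

| Equation | Scaling power | $G(A)$ |
|---|---|---|
| Gaussian | $2$ | $\frac12\operatorname{tr}A$ |
| Logarithmic | $2$ | $\frac12(\mu+\operatorname{tr}A)$ |
| Dilation, erosion | $\alpha$ | $\pm1/\alpha$ |
| Mean curvature flow | $2$ | $\operatorname{tr}A-A_{11}$ |
| $p$-Laplace flow, $p>1$ | $p$ | $\operatorname{tr}A+(p-2)A_{11}$ |
| Total variation flow | $1$ | $\operatorname{tr}A-A_{11}$ |

The root scale-spaces of [3] become logarithmic ones after taking the logarithm of the grey values. Fractional diffusion is a nonlocal monotone scale-space for $\alpha<2$. For $\alpha>2$ it does not preserve order and falls outside our theory.

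## 5 Consequences

### 5.1 Every Scale-Space Has a Generator

**Lemma 5 (Behaviour at Infinity).** *A monotone scale-space fixes constants and satisfies $(\Phi_tf)(\infty)=f(\infty)$.*

*Proof.* By Axioms 3 and 4, $\|\Phi_t0\|_\infty=\|\Phi_{s^\alpha t}0\|_\infty\to0$ as $s\to0$. So constants are fixed.

Take $0\le b\in\mathcal H$ with $b(\infty)=0$ and $b\ge\sup f-\inf f$ on the unit ball. For $\varepsilon>0$ and small $s$ we have $f\le f(\infty)+\varepsilon+b(s\,\cdot)$. Hence $(\Phi_tf)(\infty)\le f(\infty)+\varepsilon+(\Phi_{s^\alpha t}b)(\infty)$. Let $s\to0$ and $\varepsilon\to0$, and use duality. ∎

**Theorem 2 (Generation).**

*(a) Every monotone scale-space is generated by a law, for example by $\Psi^+$.*

*(b) If $F$ generates $\Phi$, then $\Phi_tf$ is the unique solution of $F$ for each $f\in\mathcal H$. In particular, a law generates at most one monotone scale-space.*

*(c) If $F$ generates $\Phi$, then on all slopes*

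$$-\infty<F_*\le\Psi^-\le\Psi^+\le F^*<\infty.\tag{9}$$

*Thus $\Phi$ determines $F^*$ on slopes. For each slope $(\varphi,x)$ and all but countably many $\varepsilon\in\mathbb R$, the function $t\mapsto\Phi_t(\varphi+\varepsilon\rho_x)(x)$ is differentiable at $t=0$.*

*(d) A law generates a monotone scale-space if and only if it has barriers.*

*Proof.* (a) Axioms 1 and 4 make $\Psi^+$ a law, and it satisfies Definition 6.

(b) By Lemma 5 and Axioms 1–3, $u(t,\cdot)=\Phi_tf$ is a bounded continuous curve in $\mathcal H$ with the right value at infinity. If $(\varphi,\gamma)$ touches it from above at $(t,x)$, then for small $h>0$,

$$\varphi(x)+\gamma(t)=\Phi_h\big(u(t-h,\cdot)\big)(x)\le\Phi_h\varphi(x)+\gamma(t-h).$$

Hence $\gamma'(t)\le\Psi^-(\varphi,x)\le F^*(\varphi,x)$. By duality $u$ is a solution, and by Theorem 1 it is the only one.

(c) Lemma 3 and its dual give the inner inequalities of (9). Suppose $F(\varphi,x)=+\infty$ on a slope. By Lemma 1, $F_*(\varphi+\rho_x,\cdot)=+\infty$ near $x$. This contradicts Lemma 3 applied to $\Phi_t(\varphi+2\rho_x)$. By duality, $F$ is finite on slopes, and so are its envelopes.

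Applying (9) to $\varphi+\varepsilon\rho_x$ shows that $F^*=(\Psi^+)^*$ on slopes. It also shows that the derivative exists at each continuity point of the monotone function $\varepsilon\mapsto F(\varphi+\varepsilon\rho_x,x)$.

(d) If $F$ generates $\Phi$, then $\Phi_t\varphi$ is an upper and a lower barrier with the required speeds.

Conversely, suppose $F$ has barriers, and let $\Phi_tf$ be the solution from Proposition 1. It is continuous in time. Theorem 1 gives order preservation. Uniqueness and the invariances of Definition 3 give the remaining axioms. The inequalities of Definition 6 follow from Lemma 3 on slopes, and from comparison with the barriers on plateaus. ∎

### 5.2 Explicit Form of the PDE

Let $D(\delta)=\operatorname{diag}(1/\delta,1,\dots,1)$. For a profile $G$ define

$$\Lambda(G)=\inf_{(\delta_k)}\ \limsup_{k\to\infty}\ \max_\pm\ 2^{-k\alpha}\big|G\big(\pm2^kD(\delta_k)\big)\big|,\tag{10}$$

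where the infimum runs over positive sequences with $\sum_k\delta_k<\infty$.

To interpret (10), think of a radial image whose slope doubles from $2^{-k}$ over a distance $\delta_k$. Summability lets the image rise from a plateau within a finite distance, and $\Lambda(G)$ measures the least speed at the rim of that plateau.

**Lemma 6 (Moving Plateaus).** *Let $\Phi$ obey (1). There are a plateau $(\varphi,0)$, with $\varphi(0)=0$ and $0\le\varphi\le1$, and a time $\tau>0$ with the following property. For every $0<\varepsilon<\Lambda(G)$, either $\Phi$ or its dual satisfies $\Phi_t\varphi(0)\ge\varepsilon t$ on $[0,\tau]$.*

*Proof.* Take $\varphi$ as stated with $\varphi=1$ on $|y|\ge1/4$. Choose $\tau$ such that $\Phi_t$ and its dual move $\varphi$ by at most $1/4$ for $t\le\tau$. Put

$$\delta_k^+=\inf\big\{\delta\in(0,1]:\ G(2^kD(\delta))\le2^{k\alpha}\varepsilon\big\},$$

with value $1$ if the set is empty. Define $\delta_k^-$ in the same way from the dual profile. If both sequences were summable, then $\delta_k^++\delta_k^-+2^{-k}$ would show that $\Lambda(G)\le\varepsilon$, since $G(-A)\le G(0)\le G(A)$ for $A\ge0$. By duality, we may assume that $\delta_k:=\delta_k^+$ is not summable.

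Fix $j\ge2$, and choose $N$ with $\sum_{k=j}^N\delta_k\ge2$ and $\delta_N>0$. Starting at $0$, lay down consecutive intervals $I_N,\dots,I_j$ of lengths $\delta_k/8$. They cover $[0,1/4]$. Let $\omega(0)=0$, and let $\omega'$ rise linearly from $2^{-k}$ to $2^{1-k}$ on $I_k$, with a jump if $I_k$ is a point. Then $\omega$ is convex and $0\le\omega\le2^{-j}$ on $[0,1/4]$.

On a nondegenerate $I_k$, the function $\omega$ is a quadratic $\omega_k$. At a radius $r\in I_k\cap(0,1/4]$, with $p=\omega_k'(r)$, the normalized Hessian of $\omega_k(|\cdot|)$ is

$$\operatorname{diag}\Big(\frac{\omega_k''}{p^2},\frac1{rp},\dots,\frac1{rp}\Big)\ge2^{k+1}D(\delta_k)\ge2^kD(2\delta_k/3)+2^{k-1}I.$$

Since $2\delta_k/3<\delta_k$ and $p\ge2^{-k}$, we get $(F_G)_*\ge\varepsilon$ there.

It follows that, at every $y$ with $|y|<1/4$, the function $\omega(|\cdot|)$ is touched locally from below by a smooth function with nonzero gradient and $(F_G)_*\ge\varepsilon$:

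- Inside an interval, use $\omega_k(|\cdot|)$.
- At a junction, continue the adjacent quadratic with the smaller second derivative.
- At the origin, use $\omega_N(y_1+2|y'|^2)$, where $y=(y_1,y')$. Here $y_1+2|y'|^2\le|y|$ near $0$, and the same Hessian bound holds.

A cutoff to a large negative constant turns each of these into a test function in $\mathcal D$.

For $t\le\tau$, the minimum $m(t)$ of $\Phi_t\varphi-\omega(|\cdot|)$ over $|y|\le1/4$ is attained in the interior. As in Theorem 2(b), $\Phi_t\varphi$ satisfies the supersolution inequality of $F_G$ on slopes. So (3) gives

$$\Phi_t\varphi(0)\ge m(t)\ge\varepsilon t-2^{-j}.$$

Let $j\to\infty$. ∎

**Theorem 3 (Classification of PDEs).**

*(a) A monotone scale-space is local on slopes if and only if it obeys (1) for some profile $G$. The profile $G^*$ is unique.*

*(b) For a given profile, some monotone scale-space obeys (1) if and only if $\Lambda(G)<\infty$.*

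*(c) Some local monotone scale-space obeys (1) if and only if $\Lambda(G)=0$. It is then unique and generated by $F_G$.*

*Hence the local monotone scale-spaces with scaling power $\alpha$ correspond bijectively to the profiles with $G=G^*$ and $\Lambda(G)=0$.*

*Proof.* (a) Let $\Phi$ be local on slopes and put $F=\Psi^+$. Consider two slopes at $x$ with equal gradients and $\nabla^2\varphi(x)\le\nabla^2\psi(x)$. Locality gives

$$F(\varphi+\varepsilon\rho_x,x)\le F(\psi+2\varepsilon\rho_x,x),$$

so $F^*(\varphi,x)\le F^*(\psi,x)$. Thus $F^*$ depends only on the gradient and Hessian, monotonically in the latter.

Let $G(A)$ be its value at gradient $e_1$ and Hessian $A$. It is finite by (9), and covariance makes $G$ a profile. Covariance under $y\mapsto x+Qy/|\nabla\varphi(x)|$ shows that $F^*=F_G$ on slopes. By (9), $\Phi$ obeys (1).

Conversely, let $\Phi$ obey (1). For $\varphi,\psi$ as in Definition 7,

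$$\Psi^+(\varphi,x)\le F_G^*(\varphi,x)\le(F_G)_*(\psi,x)\le\Psi^-(\psi,x),$$

which is locality on slopes. Also $F_G^*=(\Psi^+)^*$ on slopes, which determines $G^*$.

*Necessity in (b) and (c).* Lemma 6 gives $\Lambda(G)\le1/\tau$, because $\Phi_t\varphi\le1$. It also shows that $\Lambda(G)>0$ is incompatible with $\Psi^\pm=0$ on plateaus.

*Sufficiency in (c).* Let $\varepsilon>2^\alpha\Lambda(G)$. Choose $(\delta_k)_{k\ge1}$ for which the upper limit in (10) is less than $2^{-\alpha}\varepsilon$. After changing finitely many terms, $\sum\delta_k\le1$.

Let $\omega=0$ on $[0,1]$. To the right of $1$, place consecutive intervals $\dots,I_2,I_1$ of lengths $\delta_k$, accumulating at $1$. Let $\omega'$ rise linearly from $2^{-k}$ to $2^{1-k}$ on $I_k$, and let $\omega'=1$ beyond $I_1$. This $\omega$ is as in Lemma 4.

Suppose $\varphi-\omega(|\cdot|)$ has a maximum at $y$ with $|y|\in I_k$. Then $|\nabla\varphi(y)|\le2^{1-k}$, and the normalized Hessian is at most $2^kD(\delta_k)$. This includes the endpoints of $I_k$, since an inequality of quadratic forms on a half-space holds everywhere. Hence

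$$F_G(\varphi,y)\le2^\alpha\,2^{-k\alpha}\big|G(2^kD(\delta_k))\big|.\tag{11}$$

Beyond $I_1$ we have $F_G(\varphi,y)\le|G(I)|$. So Lemma 4 applies to $F_G$, and likewise to its dual.

If $\Lambda(G)=0$, this works for every $\varepsilon>0$. By Lemma 4 and Theorem 2, $F_G$ generates a scale-space that obeys (1) and has $\Psi^\pm=0$ on plateaus. It is local by (a). Any local scale-space obeying (1) is generated by $F_G$, so it is unique.

*Sufficiency in (b).* The bounded profiles $G_n=\max(-n,\min(G,n))$ have $\Lambda(G_n)=0$, so they generate scale-spaces $\Phi^n$. Since $|G_n|\le|G|$, one choice of $\varepsilon,\omega,\sigma$ from (11) serves for all $n$. By (8) and Theorem 1,

$$|\Phi^n_tf(x)-f(x)|\le\max_{|y-x|\le r}|f(y)-f(x)|+C_f\big(r^{-\alpha}t+r^{-2\alpha}t^2\big).$$

Small $r$ gives equicontinuity in time, using the semigroup property and nonexpansiveness. Large $r$ gives convergence to $f(\infty)$ at infinity, uniformly in $n$ and locally uniformly in $t$. Equicontinuity in space follows from translation equivariance and nonexpansiveness.

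Apply the Arzelà–Ascoli theorem for $f$ in a countable dense subset of $\mathcal H$. By nonexpansiveness, a subsequence of $\Phi^n_tf$ then converges in $\mathcal H$ for every $f$, locally uniformly in $t$. The limit $\Phi$ inherits Axioms 1–4.

The proof of Lemma 2 involves only normalized Hessians in a bounded set, on which $G_n=G$ for large $n$. So $\Phi_tf$ satisfies both viscosity inequalities of $F_G$ on slopes. By Lemma 3, $\Phi$ obeys (1). ∎

All three cases occur.

- If $|G(A)|\le C(1+\|A\|)^\beta$ with $0\le\beta<\alpha$, then $\delta_k=k^{-2}$ gives $\Lambda=0$. This covers the first five rows of the table.
- Total variation flow has $\Lambda=d-1$, so every scale-space obeying its PDE moves some plateau.
- The equation $\partial_tu=\Delta u/|\nabla u|$ has $\alpha=1$, $G=\operatorname{tr}$ and $\Lambda=\infty$. It is parabolic and has all the required symmetries, yet no monotone scale-space obeys it.

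### 5.3 Contrast-Invariant Scale-Spaces

**Definition 10 (Velocity).** Consider all pairs $(E,x)$ with $E=\{\varphi\ge\varphi(x)\}$ for some slope $(\varphi,x)$. A *velocity* is a real function $V$ on these pairs with

$$V(E,x)\le V(E',x)\ \text{ if }E\subseteq E',\qquad V(gE,gx)=|g|^{1-\alpha}V(E,x).$$

It defines the law $F_V(\varphi,x)=|\nabla\varphi(x)|\,V(\{\varphi\ge\varphi(x)\},x)$ on slopes, with $F_V=0$ on plateaus.

No continuity is required. For example, with $\alpha=1$ we may take $V=-1$ when $x$ lies on the boundary of the convex hull of $E$, and $V=0$ otherwise.

**Theorem 4 (Classification under Contrast Invariance).** *For every velocity $V$, the law $F_V$ generates a contrast-invariant monotone scale-space. Every contrast-invariant monotone scale-space arises in this way. Two velocities give the same scale-space if and only if their laws have the same upper envelope.*

*Proof.* Both directions use the chain rule

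$$F(\theta\circ\varphi,x)=\theta'(\varphi(x))\,F(\varphi,x)\tag{12}$$

for increasing diffeomorphisms $\theta$. If a law satisfies (12), so do its envelopes, because $\theta\circ(\varphi\pm\varepsilon\rho_x)$ differs from $\theta\circ\varphi$ by an amount comparable to $\pm\varepsilon\rho_x$.

*From velocities to scale-spaces.* Take $\omega(r)=(r-1)_+^2$. Suppose $\varphi-\omega(|\cdot|)$ has a maximum at $y$ with $r=|y|>1$. Then

$$\{\varphi\ge\varphi(y)\}\subseteq\{|\cdot|\ge r\},\qquad\{\varphi\le\varphi(y)\}\supseteq\{|\cdot|\le r\}.$$

So $F_V(\varphi,y)$ and $F_V^\flat(\varphi,y)$ are at most $C(r-1)r^{1-\alpha}$. By Lemma 4 and Theorem 2, $F_V$ generates a scale-space.

Let $u$ be a solution, and let $(\varphi,\gamma)$ touch $\theta\circ u$ from above at $(t_0,x_0)$, normalized by $\gamma(t_0)=0$. Put $\vartheta=\theta^{-1}$, $c=\varphi(x_0)$ and $k=\vartheta'(c)$. By Taylor's formula and Young's inequality,

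$$u\le\vartheta(\varphi+\gamma)\le\big[\vartheta(\varphi)+\varepsilon(\varphi-c)^2\big]+k\gamma+C_\varepsilon\gamma^2,$$

with equality at $(t_0,x_0)$. For small $\varepsilon$, the bracket is an increasing diffeomorphism applied to $\varphi$, with derivative $k$ at $c$. Since $F_V$ satisfies (12), we get $k\gamma'(t_0)\le kF_V^*(\varphi,x_0)$. With the dual argument, $\theta\circ u$ is a solution. Uniqueness gives contrast invariance.

*From scale-spaces to velocities.* Let $\Phi$ be contrast invariant. Then $F=\Psi^+$ satisfies (12).

For a plateau with $\varphi(x)=0$, choose $b\in\mathcal H$ with $b(x)<0$ and $\varphi\le\max(b,0)$. Then $\Phi_t\varphi(x)\le\max(\Phi_tb(x),0)=0$ for small $t$. By duality, $\Psi^\pm=0$ on plateaus.

Now take slopes with $\varphi(x)=\psi(x)=0$ and $\{\varphi\ge0\}\subseteq\{\psi\ge0\}$. We claim that

$$\frac{F^*(\varphi,x)}{|\nabla\varphi(x)|}\le\frac{F^*(\psi,x)}{|\nabla\psi(x)|}.\tag{13}$$

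The gradients are positively proportional, so by (12) we may take them equal. Put $\psi_\varepsilon=\psi+\varepsilon\rho_x$.

In local coordinates $(w,y')$ centred at $x$, with $w=\varphi$, we have $\psi=w+q(w,y')$ up to third order. Here $q$ is a quadratic form with $q(0,y')\ge0$. Hence, for some large $K$,

$$\psi_\varepsilon\ge\varphi-K\varphi^2$$

on an open neighbourhood $N$ of $x$ on which $|\varphi|\le1/(2K)$. By compactness of $(\mathbb R^d\cup\{\infty\})\setminus N$, there is $\delta>0$ with $\psi_\varepsilon\ge\delta$ on $\{\varphi\ge-\delta\}\setminus N$.

On the range of $\varphi$, take $\theta(w)=(1-e^{-kw})/k$. For large $k$, this function satisfies $\theta\le\delta$, $\theta(-\delta)\le\inf\psi$, and $\theta(w)\le w-Kw^2$ for $|w|\le1/(2K)$. Therefore $\theta\circ\varphi\le\psi_\varepsilon$ everywhere, with equality at $x$. As $\theta'(0)=1$, we get $F^*(\varphi,x)\le F^*(\psi_\varepsilon,x)$. Letting $\varepsilon\to0$ proves (13).

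By (9), (13) and covariance, $F^*(\varphi,x)/|\nabla\varphi(x)|$ defines a velocity $V$. The law $F_V=F^*$ generates $\Phi$. The last assertion follows from Theorem 2(b) and (c). ∎

In particular, the planar classification of [1] holds without the regularity axiom. Once the generator is known to exist, the computation is theirs.

**Corollary 1 (Curvature and Affine Scale-Spaces).** *Let $d=2$ and $\kappa=\operatorname{div}(\nabla u/|\nabla u|)$. Every local, contrast-invariant monotone scale-space is generated by*

$$\partial_tu=|\nabla u|\,W(\kappa),$$

*where $W$ is nondecreasing and $W(s\kappa)=s^{\alpha-1}W(\kappa)$ for $s>0$. If it also commutes with area-preserving linear maps and with $f\mapsto-f$, then $W(\kappa)=c\kappa^{1/3}$ for some $c\ge0$.*

*Proof.* Let $G=G^*$ be the profile. By (12), $G(sA)=s^{\alpha-1}G(A)$ and $G(A+ce_1e_1^\top)=G(A)$ for $s>0$ and $c\in\mathbb R$. For each $\varepsilon>0$ and large $c$,

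$$\pm(A-A_{22}e_2e_2^\top)\le\varepsilon I+ce_1e_1^\top.$$

Hence $G(A)=W(A_{22})$ for a nondecreasing $W$, and (1) takes the stated form. Invariance under $\operatorname{diag}(s,1/s)$ gives $sW(\kappa/s^3)=W(\kappa)$. Self-duality then makes $W$ odd. ∎

## 6 Architecture

A monotone scale-space gives a PDE sublayer that is equivariant and nonexpansive. Theorem 3 lists every local sublayer of this kind. The local semifield sublayers of [3] correspond to profiles that are affine in $\operatorname{tr}A$.

For $\alpha>1$, every Lipschitz profile has $\Lambda=0$, so the profile itself can be made trainable. In the plane, for instance, every finite expression

$$G(A)=\min_i\max_j\big(b_{ij}+a_{ij}A_{11}+c_{ij}A_{22}\big),\qquad a_{ij},c_{ij}\ge0,$$

defines a sublayer that satisfies all the axioms. Such a sublayer generally needs time stepping, whereas a semifield sublayer is a single convolution. We make no claim about its accuracy in practice.

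## 7 Conclusion

Order preservation, grey-level shifts and the similarity symmetries force a strongly continuous semigroup to be the solution operator of an evolution equation. Under locality, the equations are exactly (1) with $\Lambda(G)=0$. Under contrast invariance, they are exactly the motions of level sets by a velocity.

### Further Research

For general laws, Theorem 2(d) is a barrier criterion rather than a formula. In particular, we have not listed the possible plateau speeds when $0<\Lambda(G)<\infty$. Our proofs also use images with a limit at infinity and the full similarity group. They do not cover the position-orientation spaces of [17], where that symmetry is unavailable.
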